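# Stability of k-Means with Many Clusters in Dimensions Two to Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-means clusters of a sample are stable if an independent sample produces nearly the same clusters. We study how large the sample size $n$ must be, as a function of $k$, for this to happen with multivariate data. Consider any density of Hölder smoothness $s\in(0,2]$ that is bounded away from zero on a regular compact support. We show that the quantization errors of two independent runs are asymptotically uncorrelated whenever $k\ll n\ll N(k)$. Here $N(k)$ equals $k^{1+s/2}$, $k^{1+s/6}$ and $k\log k$ in dimensions $2$, $3$ and $4$. Both runs nevertheless have asymptotically optimal distortion. In the plane, we prove that the threshold is sharp up to a factor $\log^3k$ for every $s$.

## 1 Introduction

Let $X=(X_1,\dots,X_n)$ be a sample from a distribution $P$ on $\mathbb R^d$ with density $p$. A *codebook* is a set $\mathcal C$ of $k$ points, called centers. Write $q_{\mathcal C}(x)$ for the center nearest to $x$, and let $\ell_{\mathcal C}(x)=|x-q_{\mathcal C}(x)|^2$. The $k$-means codebook $\mathcal C_X$ is a global minimizer of $\sum_i\ell_{\mathcal C}(X_i)$. We abbreviate its two maps as $q_X$ and $\ell_X$. Given an independent sample $Y$ of the same size, the usual measure of instability is the expected minimal matching distance
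$$
I_n(k)=\mathbb E\,\min_\sigma P\big(\{x:\sigma(q_X(x))\neq q_Y(x)\}\big),
$$
where $\sigma$ ranges over the bijections from $\mathcal C_X$ to $\mathcal C_Y$.

Instability is widely used to choose $k$; see Ben-Hur et al. (2002) and Lange et al. (2004). Its theory is well developed for fixed $k$. A unique population optimum gives $I_n(k)\to0$, while competing optima produce instability (Pollard, 1981; Ben-David et al., 2006, 2007). Shamir and Tishby (2008) describe the limit of the instability rescaled by $\sqrt n$. Levrard (2015) and Le Gouic and Paris (2018) obtain quantitative results under margin conditions on the optimal codebook.

The dependence on $k$ is much less understood. The survey of von Luxburg (2010) observes that instability grows with $k$ even for uniform data on a square, and names the correction for this growth as a basic unresolved issue. Wong (1984) studies univariate $k$-means with growing $k$ and points out the difficulty of the multivariate case. One obstacle is that, for $d\ge2$ and large $k$, the optimal codebook is unknown for almost every density of interest.

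One might expect stability as soon as each cluster contains many points. We prove that this fails for *every* regular density in dimensions two, three and four. Stability is impossible in the range $k\ll n\ll N(k)$, with $N(k)$ as follows.

| Dimension | $N(k)$ at smoothness $s\le 2$ | Unstable range for $s=2$ |
|---|---|---|
| $2$ | $k^{1+s/2}$ | $n^{1/2}\ll k\ll n$ |
| $3$ | $k^{1+s/6}$ | $n^{3/4}\ll k\ll n$ |
| $4$ | $k\log k$ | $n/\log n\ll k\ll n$ |

The proof uses no description of the optimal codebook. In the plane we also prove a converse, which determines the threshold for each Hölder class up to logarithms. Apart from distributions with several optima, we know of no earlier multivariate result showing that $n/k\to\infty$ is insufficient.

The mechanism comes from the physics of disordered media. Larkin (1970) and Imry and Ma (1975) argued that weak random forces destroy elastic long-range order in dimensions up to four. Rigorous versions for spin systems and random surfaces are due to Aizenman and Wehr (1990), Dario et al. (2021) and Dembin et al. (2024). We borrow three ideas from this literature: deforming the disorder together with the configuration, pairing opposite deformations (Pfister, 1981), and bounding a response by a fluctuation (Schwartz and Soffer, 1985). Those theorems do not cover $k$-means, which has no reference lattice and no additive random field.

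Section 2 gives the assumptions, and Section 3 collects properties of the empirical codebook. The main results are in Section 4, followed by examples in Section 5 and a discussion in Section 6. All proofs are in Section 7. The letters $c$ and $C$ denote positive constants that may change between occurrences and depend only on the parameters $d,s,A$ below.

## 2 Preliminaries

### 2.1 Notation

We write $u\ll v$ for $u/v\to0$, $B(x,r)$ for a Euclidean ball, and $T_\#P$ for the image of $P$ under a map $T$. Cubes are axis-parallel, and $rQ$ is the cube concentric with $Q$ whose side is $r$ times as long. Ties are broken by fixed measurable rules. For a distribution $P'$, let
$$
G(P')=\mathbb E\min_{\mathcal C}\sum_{i=1}^n\ell_{\mathcal C}(Y_i),\qquad Y_1,\dots,Y_n\ \text{i.i.d. from } P'.
$$

### 2.2 Assumptions

Fix $d\in\{2,3,4\}$, $s\in(0,2]$ and $A\ge1$. Let $\mathcal P(d,s,A)$ be the class of distributions whose support $S$ and density $p$ satisfy the following conditions.

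- **(A0)** *Regular support.* We have $S\subset B(0,A)$. For $0<r\le1$, $P(B(x,r))\ge r^d/A$ for all $x\in S$, and $P(\{x:\operatorname{dist}(x,S^c)\le r\})\le Ar$.
- **(A1)** *Bounded density.* We have $1/A\le p\le A$ on $S$.
- **(A2)** *Hölder density.* On $S$, $p$ agrees with a function $\bar p$ on $\mathbb R^d$. If $s\le1$, then $|\bar p(x)-\bar p(y)|\le A|x-y|^s$. If $s>1$, then $|\nabla\bar p|\le A$ and $|\nabla\bar p(x)-\nabla\bar p(y)|\le A|x-y|^{s-1}$.

Our measures of instability are scale invariant. In all lemmas and proofs we therefore **dilate space by $k^{1/d}$**, so that a typical cluster has size of order one. We keep the names $P$ and $S$ and set
$$
m=n/k,\qquad a=k^{-1/d},\qquad b=a^s,\qquad f(x)=p(ax).
$$
The measure $nP$ then has density $mf$. The lemmas assume that $k$ and $m$ exceed a suitable constant. Since $k$ balls of small constant radius carry at most half the mass, every codebook satisfies
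$$
\int\ell_{\mathcal C}\,dP\ge c. \tag{1}
$$

### 2.3 Two results from geometry

The following published results are needed only for the planar converse.

**Moment lemma** (Fejes Tóth, 1972). If $V$ is a convex polygon with at most $j$ sides and area $v$, then for every point $y$,
$$
\int_V|x-y|^2dx\ge\gamma_jv^2,\qquad \gamma_j=\frac1{2j}\Big(\cot\frac\pi j+\frac13\tan\frac\pi j\Big).
$$
Equality holds only for a regular $j$-gon centered at $y$.

**Geometric rigidity** (Friesecke et al., 2002). There is an absolute constant $C$ with the following property. For every square $Q$ and every $F\in H^1(Q;\mathbb R^2)$, some rotation $O$ satisfies
$$
\|\nabla F-O\|_{L^2(Q)}\le C\,\|\operatorname{dist}(\nabla F,SO(2))\|_{L^2(Q)}.
$$

## 3 Estimating the codebook

Call a distribution $P'$ *admissible* if $P'=(1+h)P$ with $|h|\le1/2$.

**Definition 3.1.** Let $Y$ be a sample of size $n$ from an admissible distribution, and let $\mathcal C$ be a codebook depending on $Y$. The pair $(Y,\mathcal C)$ is *regular* if there are constants $R_0,c,C$ for which the following hold.

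- **(R1)** For all $x,x'\in S$, $i\le n$ and $R\ge R_0$,
$$
\mathbb P(\operatorname{dist}(x,\mathcal C)\ge R\mid Y_i=x')\le e^{-cmR^d}.
$$
- **(R2)** Any fixed cube of side $L\ge1$ contains at most $CL^d$ centers with probability at least $1-C/m$.

Condition (R1) bounds every moment of $\ell_{\mathcal C}(x)$, uniformly over $x\in S$. The next lemma is a sample version of a known property of optimal quantizers (Gruber, 2004).

**Lemma 3.2.** *If $Y$ is drawn from an admissible distribution, then $(Y,\mathcal C_Y)$ is regular.*

Regularity controls the gap between training and test error within each cube.

**Lemma 3.3.** *Let $(Y,\mathcal C)$ be regular, with sampling distribution $P_1$. Let $w$ be a fixed function with $|w|\le1$, supported in a cube of side $L\ge1$. Then*
$$
\mathbb E\,\Big|\sum_iw(Y_i)\ell_{\mathcal C}(Y_i)-n\int w\,\ell_{\mathcal C}\,dP_1\Big|\le C\sqrt m\,L^d .
$$

Take $w=1$ on a cube containing $S$, and note that $G(P)\le n\inf_{\mathcal C}\int\ell_{\mathcal C}\,dP$. This gives
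$$
\mathbb E\int\ell_X\,dP\le\inf_{\mathcal C}\int\ell_{\mathcal C}\,dP+Cm^{-1/2}. \tag{2}
$$
In view of (1), the distortion of $k$-means is asymptotically optimal whenever $n\gg k$. We also need to know how the optimal cost reacts to a local change of distribution.

**Lemma 3.4.** *Let $(Y,\mathcal C)$ be regular, with sampling distribution $P_1$. Let $P_2=(1+h)P_1$ be a distribution, where $h$ is supported in a cube of side $L\geq 1$. Then*
$$
G(P_2)\le\mathbb E\sum_i\ell_{\mathcal C}(Y_i)+n\int\mathbb E[\ell_{\mathcal C}]\,d(P_2-P_1)+C\|h\|_\infty\sqrt m\,L^d .
$$
*In particular, $G(P_2)\le G(P_1)+C\|h\|_\infty mL^d$.*

## 4 Stability

Along with $I_n(k)$, we use a measure that has a natural maximum:
$$
J_n(k)=\frac{\mathbb E\int|q_X-q_Y|^2dP}{2\,\mathbb E\int\ell_X\,dP}
=1-\frac{\int|x-\mathbb E\,q_X(x)|^2\,dP(x)}{\mathbb E\int\ell_X\,dP}. \tag{3}
$$
The second equality follows from the independence of $X$ and $Y$. Thus $0\le J_n(k)\le1$, and $1-J_n(k)$ is the uncentered correlation between the errors $x-q_X(x)$ and $x-q_Y(x)$.

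A heuristic explains the exponents. A cube of side $L$ holds about $mL^d$ sample points. Sliding its centers smoothly by one cluster width costs about $mL^{d-2}$, while sampling noise changes the cost by about $\sqrt{mL^d}$. The noise wins if $m\ll L^{4-d}$. Fine structure in the density can resist the slide at a cost of order $bmL^d$, which limits the useful scales to $L\le b^{-1/2}$. In dimension four all scales contribute equally, and there are about $\log k$ of them. Accordingly, we define
$$
N(k)=k^{1+s(4-d)/(2d)}\quad(d=2,3),\qquad N(k)=k\log k\quad(d=4).
$$

### 4.1 Instability below the threshold

**Theorem 4.1.** *Let $d\in\{2,3,4\}$ and suppose that $k\ll n\ll N(k)$. Then, uniformly over $P\in\mathcal P(d,s,A)$,*
$$
J_n(k)\to1\qquad\text{and}\qquad\liminf I_n(k)\ge c>0 .
$$

Let $\varphi(x)=\mathbb E\,\ell_X(x)$. Almost everywhere, $\nabla\varphi(x)=2(x-\mathbb E\,q_X(x))$. By (3), the task is to show that $\varphi$ is nearly flat.

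Fix a coordinate vector $e$. Call a cube $Q$ of side $L$ *interior* if $5Q\subset S$ and $L_0\le L\le b^{-1/2}$, where $L_0$ is a large constant. Put $\omega=(aL)^{\min(s,1)}$. The first step is to slide the contents of $Q$ while nearly preserving $P$.

**Lemma 4.2.** *There is a constant $t_0\in(0,1]$ with the following property. Every interior cube $Q$ has a flow of diffeomorphisms $T_t$, equal to the identity outside $4Q$, such that for $|t|\le t_0$:*

1. *$|T_tx-x|\le C|t|\le1$ everywhere, and $|T_tx-x-te|\le C|t|\omega$ on $2Q$;*
2. *$(T_t)_\#P=(1+h_t)P$, where $h_t$ is supported in $4Q$ and $|h_t|\le Cb$;*
3. *$|T_tx-T_ty|^2+|T_{-t}x-T_{-t}y|^2\le(2+Ct^2/L^2)\,|x-y|^2$ for all $x,y$.*

The second step shows that, unless $\varphi$ is nearly flat on $Q$, a slight change of the density in $Q$ must change $\varphi$.

**Lemma 4.3.** *Every interior cube $Q$ has a function $g_Q$, supported in $Q$, with $|g_Q|\le1$ and $\int g_Q\,dP=0$, such that the following holds. Let $0<t\le t_0$ and $0<\tau\le1/2$. Define $\varphi_Q$ in the same way as $\varphi$, but for samples from $(1+\tau g_Q)P$. Then*
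$$
\int_Q|\partial_e\varphi|\,dP\le\frac2t\int_Q|\varphi_Q-\varphi|\,dP
+CP(Q)\Big(\frac t{\tau L^2}+\frac b{t\tau}+\frac1{t\sqrt m}+t+\omega+\frac1L\Big).
$$

The theorem follows by choosing $\tau$ so that $n$ observations can barely detect the change.

### 4.2 Stability above the threshold in the plane

Let $\Lambda$ be the triangular lattice whose Voronoi hexagons have area one. Its spacing is $(2/\sqrt3)^{1/2}\approx1.07$. Let $\Lambda_k$ consist of $k$ lattice points nearest to the origin, and let $S$ be the union of their hexagons.

Let $\psi$ be the sum over $\Lambda$ of the translates of a fixed nonzero, smooth, radial function with values in $[0,1]$ and support in $B(0,1/10)$. Define $P_k$ to have density proportional to $1+\beta\psi$ on $S$, where
$$
\beta=k^{-s/2}\quad(s<2),\qquad\beta=0\quad(s=2).
$$
The set $S$ lies between two concentric discs of radii $\sqrt{k/\pi}\pm O(1)$, and its perimeter is $O(\sqrt k)$. After undoing the dilation, $P_k$ therefore belongs to $\mathcal P(2,s,A_0)$ for some $A_0$ independent of $k$.

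**Theorem 4.4.** *Let $P=P_k$, $k\to\infty$ and $n\gg k^{1+s/2}\log^3k$. Then $I_n(k)\to0$ and $J_n(k)\to0$.*

**Corollary 4.5.** *Let $s\in(0,2]$, $A\ge A_0$ and $k\to\infty$. Then*
$$
\inf_{P\in\mathcal P(2,s,A)}J_n(k)\longrightarrow
\begin{cases}1&\text{if }\ k\ll n\ll k^{1+s/2},\\[2pt]
0&\text{if }\ n\gg k^{1+s/2}\log^3k.\end{cases}
$$
*The infimum of $I_n(k)$ stays bounded away from zero in the first case and tends to zero in the second.*

For $s=2$, the distribution $P_k$ is uniform on its support. Smoothness beyond order two therefore does not change the exponent.

The proof of Theorem 4.4 rests on a deterministic lemma. Put $R_1=R_0+1$. Call a codebook *tame* if it lies in the convex hull of $S$, avoids $\Lambda\setminus\Lambda_k$, and comes within $R_1$ of every point of $S$. Define
$$
\mathcal E(\mathcal C)=\int_S(\ell_{\mathcal C}-\ell_\Lambda)(1+\beta\psi)\,dx,\qquad
U_\eta(\mathcal C)=\#\{z\in\Lambda_k:\operatorname{dist}(z,\mathcal C)>\eta\}.
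$$

**Lemma 4.6.** *Let $\mathcal C$ be tame.*

1. *For any grid of squares $Q$ of side $r\ge1$, there are rigid motions $\iota_Q$ with*
$$
\sum_Q\int_{Q\cap S}(\ell_{\mathcal C}-\ell_\Lambda\circ\iota_Q)^2dx\le Cr^2\,\mathcal E(\mathcal C).
$$
2. *For $0<\eta<1/4$, we have $U_\eta(\mathcal C)\le C_\eta\,k^{s/2}\,\mathcal E(\mathcal C)$.*

The cell-by-cell accounting in its proof follows Fejes Tóth (1972) and Bourne et al. (2014). The use of a lattice chart together with geometric rigidity follows Theil (2006).

## 5 Examples

### 5.1 Uniform and clustered data

Instability is often normalized by its value on uniform data (von Luxburg, 2010). Consider the uniform distribution on a square, and any fixed Gaussian mixture conditioned on that square. Both satisfy (A0)–(A2) with $s=2$. For $\sqrt n\ll k\ll n$, both have $J_n(k)\to1$, so the normalized score tends to one however well separated the mixture is.

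### 5.2 Averaged quantizers

Average the maps $q_X$ obtained from $M$ independent samples. By (3), the mean squared error of the average is $1-J_n(k)+J_n(k)/M$ times the expected distortion of a single run. In the range of Theorem 4.1, averaging thus reduces the error by the full factor $M$. In the setting of Theorem 4.4, it gives no asymptotic gain.

## 6 Discussion

Good distortion and reproducible clusters require different sample sizes. In the plane, with a smooth density, the first needs only $n\gg k$, while the second fails throughout $k\ll n\ll k^2$.

Several questions remain. We have not proved that $N(k)$ is sharp in dimensions three and four. Our converse relies on the optimality of hexagons, whose higher-dimensional analogue is a conjecture of Gersho (1979). For $d\ge5$, the argument gives no obstruction when $n\gg k$.

Corollary 4.5 leaves a gap of $\log^3k$. It also describes the most stable member of each class, which depends on $k$, so a particular fixed density may need more data. Finally, our results concern the global minimizer of the $k$-means objective. They do not address the local minimizers found by Lloyd's algorithm.

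## 7 Proofs

**Proof of Lemma 3.2.** Almost surely, each center is the mean of its nonempty cluster, and so lies in the convex hull of $S$. Deleting a center $y$ and assigning its $n_y$ points to another center $y'$ raises the cost by $n_y|y-y'|^2$.

Suppose that $K\ge4$ centers lie in a cube of side $L$ and that their clusters hold $M$ points in total. At least $K/2$ of them have $n_y\le2M/K$, and two of these are within $CLK^{-1/d}$ of each other. Hence some center can be deleted at a cost of at most
$$
CML^2K^{-1-2/d}. \tag{4}
$$
If $\operatorname{dist}(x,\mathcal C_Y)\ge R$, then reinserting that center at $x$ saves at least $R^2/2$ for each sample point in $B(x,R/4)$. By optimality, the total saving cannot exceed (4).

For (R1), take $K=k$, $M=n$ and $L=2A/a$, so that (4) is at most $Cm$. The event in (R1) is empty unless $R\le2A/a$, and it forces $B(x,R/4)$ to contain at most $Cm/R^2$ sample points. By (A0), the number of points other than $Y_i$ in this ball is binomial with mean at least $cmR^d$. The Chernoff bound gives (R1) when $R_0$ is large.

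For (R2), fix a cube $Q$ of side $L$, and let $M$ count the sample points whose center lies in $Q$. By Chebyshev's inequality, at most $CmL^d$ sample points lie within $R_0$ of $Q$, except with probability $C/m$. By (R1), the expected number of more distant points with center in $Q$ is at most $CmL^de^{-cm}$. Markov's inequality then gives $M\le CmL^d$, except with probability $C/m$.

The volume of $S$ is at least $k/A$. For a small constant $\eta$, there are therefore $2k$ disjoint balls $B(x_j,\eta)$ centered in $S$. At least $k$ of them contain no center. Each ball $B(x_j,\eta/4)$ holds at least $cm$ sample points, except with probability $C/m$. By Markov's inequality, fewer than $k$ of the balls fail this condition, except with probability $C/m$. Outside these exceptional events, some reinsertion saves at least $cm$. If $Q$ contains $K\ge4$ centers, then (4) gives $cm\le Cm(L^d/K)^{1+2/d}$, so $K\le CL^d$. ∎

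**Proof of Lemma 3.3.** Let $Q$ be the cube. By (R1), replacing $\ell_{\mathcal C}$ with $\bar\ell_{\mathcal C}=\min(\ell_{\mathcal C},R_0^2)$ changes both terms by at most $CmL^de^{-cm}$ in expectation.

On $Q$, the function $\bar\ell_{\mathcal C}$ depends only on the centers within $R_0$ of $Q$. By (R2), there are at most $K=CL^d$ such centers outside an event of probability $C/m$. By Cauchy–Schwarz, that event contributes at most $CmL^d/\sqrt m$.

Rounding these centers to a grid of mesh $\epsilon\leq 1$ changes $\bar\ell_{\mathcal C}$ by at most $C\epsilon$. There are at most $(C/\epsilon)^{dK}$ rounded sets. Symmetrization and Dudley's entropy bound, applied conditionally on the sample, bound the remaining expectation by
$$
C\,\mathbb E\sqrt{K\cdot\#\{i:Y_i\in Q\}}\le C\sqrt m\,L^d. \qquad∎
$$

**Proof of Lemma 3.4.** Let $\theta=\int h_+\,dP_1=\int h_-\,dP_1$, which we may assume is positive. Independently for each $i$, with probability $h_-(Y_i)$, replace $Y_i$ by a fresh draw from $h_+P_1/\theta$. The result is an i.i.d. sample from $P_2$. Using the codebook $\mathcal C$ on this sample gives
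$$
G(P_2)\le\mathbb E\Big[\sum_i\ell_{\mathcal C}(Y_i)-\sum_ih_-(Y_i)\ell_{\mathcal C}(Y_i)+W\sum_ih_-(Y_i)\Big],
\qquad W=\frac1\theta\int h_+\ell_{\mathcal C}\,dP_1 .
$$
By Lemma 3.3, the second sum can be replaced by $n\int h_-\ell_{\mathcal C}\,dP_1$ within the stated error. The third sum has mean $n\theta$ and standard deviation at most $C\|h\|_\infty\sqrt{mL^d}$. Since $\mathbb EW^2\le C$ by (R1), it can be replaced by $n\theta$ within the same error. For the last assertion, take $\mathcal C=\mathcal C_Y$. ∎

**Proof of Lemma 4.2.** Let $\tilde f$ be the convolution of $f$ with a smooth symmetric probability density supported in the unit ball. On $4Q$, assumption (A2) and the bound $L\le b^{-1/2}$ give
$$
|\tilde f-f|\le Cb,\qquad|\nabla\tilde f|\le Ca^{\min(s,1)}\le C/L,\qquad|\nabla^2\tilde f|\le Cb\le C/L^2 .
$$
The oscillation of $\tilde f$ on $4Q$ is at most $C\omega$.

Say $e=e_1$. Choose a smooth function $\chi$ that equals one near $[-3/2,3/2]^d$ and is supported in $(-2,2)^d$. The field
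$$
w=\big(\partial_2(x_2\chi),\,-\partial_1(x_2\chi),\,0,\dots,0\big)
$$
is divergence free and equals $e$ on $[-3/2,3/2]^d$. With $x_Q$ the center of $Q$, let $T_t$ be the flow of
$$
v(x)=w\Big(\frac{x-x_Q}L\Big)\frac{\tilde f(x_Q)}{\tilde f(x)},
$$
extended by zero outside $4Q$. Then $|v|\le C$, $|\nabla v|\le C/L$ and $|\nabla^2v|\le C/L^2$. Also, $|v-e|\le C\omega$ on $3Q$. These bounds prove part 1.

Since $\operatorname{div}(\tilde fv)=0$, the flow preserves $\tilde f\,dx$ on $4Q$. The image of $f\,dx$ therefore has density $\tilde f\cdot(f/\tilde f)\circ T_{-t}=f\,(1+O(b))$ there. This proves part 2.

Finally, let $\zeta(t)=T_tx-T_ty$. The fields $v$ and $(\nabla v)v$ have Lipschitz constants $C/L$ and $C/L^2$. Hence $|\zeta'|\le C|\zeta|/L$ and $|\zeta''|\le C|\zeta|/L^2$. It follows that $(|\zeta|^2)''\le C|x-y|^2/L^2$ for $|t|\le t_0$, which gives part 3. ∎

**Proof of Lemma 4.3.** On $Q$, let $g=g_Q$ be one half of the difference between $\operatorname{sign}(\partial_e\varphi)$ and its $P$-average over $Q$. Set $g=0$ elsewhere. By (R1), $\varphi$ and $\nabla\varphi$ are bounded on $5Q$. Replacing $f$ by a constant and integrating along $e$ shows that
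$$
\Big|\int_Q\partial_e\varphi\,dP\Big|\le CP(Q)(\omega+1/L).
$$
Therefore
$$
\int g\,\partial_e\varphi\,dP\ge\frac12\int_Q|\partial_e\varphi|\,dP-CP(Q)(\omega+1/L). \tag{5}
$$

*Step 1: the cost of sliding.* Let $H(t)=\mathbb E\sum_i\ell_{T_t\mathcal C_X}(T_tX_i)$. Apply part 3 of Lemma 4.2 to each pair $(X_i,q_X(X_i))$. Pairs with both points outside $4Q$ do not move. By (R1), the other pairs have expected total squared length at most $CmL^d$. Hence
$$
H(t)+H(-t)\le2G(P)+Ct^2mL^{d-2}.
$$
By part 2 of Lemma 4.2 and the last assertion of Lemma 3.4,
$$
H(-t)\ge G((T_{-t})_\#P)\ge G(P)-CbmL^d .
$$
Subtracting, we obtain
$$
H(t)\le G(P)+CmL^d(t^2/L^2+b). \tag{6}
$$

*Step 2: changing the distribution and changing it back.* Let $P'=(1+\tau g)P$ and $\varphi^t(x)=\mathbb E\,\ell_{T_t\mathcal C_X}(x)$. The map $T_t$ preserves $S$ and moves points by at most one, so the pair $(T_tX,T_t\mathcal C_X)$ is regular. Apply Lemma 3.4 to this pair with $P_2=P'$, and use (6):
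$$
G(P')\le G(P)+n\tau\int g\,\varphi^t\,dP+CmL^d\big(t^2/L^2+b+\tau/\sqrt m\big).
$$
Next apply Lemma 3.4 to a sample from $P'$ and its $k$-means codebook, with $P_2=P$:
$$
G(P)\le G(P')-n\tau\int g\,\varphi_Q\,dP+C\tau\sqrt m\,L^d .
$$
Add the two inequalities. Since $nP(Q)$ is of order $mL^d$,
$$
\int g\,(\varphi_Q-\varphi^t)\,dP\le CP(Q)\Big(\frac{t^2}{\tau L^2}+\frac b\tau+\frac1{\sqrt m}\Big). \tag{7}
$$

*Step 3: expanding $\varphi^t$.* Let $x\in Q$, and suppose first that $\operatorname{dist}(x,\mathcal C_X)\le R_0$. The points of $T_t\mathcal C_X$ and of $\mathcal C_X+te$ nearest to $x$ then come from centers in $2Q$. The two squared distances thus differ by at most $Ct\omega$. In every case, they differ by at most $Ct(1+\operatorname{dist}(x,\mathcal C_X))$. By (R1),
$$
|\varphi^t(x)-\varphi(x-te)|\le Ct(\omega+e^{-cm}).
$$

The function $\varphi(x)-|x|^2$ is an average of minima of affine functions, so it is concave. Since $\nabla\varphi$ is bounded, $\partial_e\varphi$ has total variation at most $CL$ on each segment of $2Q$ parallel to $e$. Consequently,
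$$
\int_Q|\varphi(x-te)-\varphi(x)+t\,\partial_e\varphi(x)|\,dx\le Ct^2L^d .
$$
The last two displays yield
$$
\int_Q|\varphi^t-\varphi+t\,\partial_e\varphi|\,dP\le CP(Q)\big(t^2+t\omega+m^{-1/2}\big).
$$
Substitute this into (7), divide by $t$, and use (5). ∎

**Proof of Theorem 4.1.** Fix $\lambda>0$ and a finite set $\mathcal L$ of powers of two in $[L_0,b^{-1/2}]$. For each $L\in\mathcal L$, tile space by cubes of side $L$ and put $\tau_L=\lambda(mL^d)^{-1/2}$. For an interior cube $Q$ of side $L$, let
$$
Z_Q=\prod_{i=1}^n\big(1+\tau_Lg_Q(X_i)\big).
$$
Then $\mathbb EZ_Q=1$ and
$$
\varphi_Q(x)-\varphi(x)=\mathbb E\big[\ell_X(x)(Z_Q-1)\big].
$$
If $Q'$ is an interior cube of side $L'\le L$, then
$$
|\operatorname{Cov}(Z_Q,Z_{Q'})|
=\Big|\Big(1+\tau_L\tau_{L'}\int g_Qg_{Q'}\,dP\Big)^n-1\Big|
\le A\lambda^2e^{A\lambda^2}(L'/L)^{d/2}.
$$

Almost every $x\in S$ lies in at most one cube of each scale. The covariance matrix of the corresponding variables $Z_Q$ has absolute row sums at most $C\lambda^2e^{A\lambda^2}$. Its operator norm obeys the same bound. Since $\mathbb E\,\ell_X(x)^2\le C$, it follows that
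$$
\sum_{Q\ni x}|\varphi_Q(x)-\varphi(x)|^2\le C\lambda^2e^{A\lambda^2}. \tag{8}
$$

At scale $L$, the cubes that are not interior have total mass at most $CaL\le C\omega$, by (A0). Sum Lemma 4.3 over the interior cubes, average over $\mathcal L$, and apply Cauchy–Schwarz with (8). This gives
$$
\int|\partial_e\varphi|\,dP\le\frac{C\lambda e^{A\lambda^2}}{t\sqrt{|\mathcal L|}}
+C\max_{L\in\mathcal L}\Big[\frac{t\sqrt m\,L^{d/2-2}}\lambda+\frac{b\sqrt m\,L^{d/2}}{t\lambda}+\frac1{t\sqrt m}+t+\omega+\frac1L\Big]. \tag{9}
$$

*Dimensions two and three.* The hypothesis says that $1\ll m\ll b^{-(4-d)/2}$. Take a single scale $L$ with
$$
m^{1/(4-d)}\ll L\ll b^{-1/2}.
$$
Then $\omega\to0$ and $b\sqrt m\,L^{d/2}\le\sqrt m\,L^{d/2-2}\to0$. For fixed $t$ and $\lambda=t^2$, the limit superior of (9) is at most $Ct$. Now let $t\to0$.

*Dimension four.* Here $1\ll m\ll\log k$. Let $\mathcal L$ consist of all powers of two in $[b^{-1/8},b^{-1/4}]$, so that $|\mathcal L|\ge c\log k$. Fix $\lambda$ and take $t=\sqrt{\lambda/m}$. The first term of (9) tends to zero because $m\ll|\mathcal L|$. Inside the bracket, the first and third terms equal $\lambda^{-1/2}$, and the others tend to zero. Now let $\lambda\to\infty$.

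In both cases $\int|\nabla\varphi|\,dP\to0$, since $e$ was an arbitrary coordinate vector. As $\nabla\varphi$ is bounded on $S$, equations (1) and (3) give $J_n(k)\to1$.

*The matching distance.* Let $\mu_X(x)$ be the $P$-centroid of the Voronoi cell of $\mathcal C_X$ containing $x$. Then
$$
\int|q_X-\mu_X|^2dP=\int\ell_X\,dP-\int|x-\mu_X|^2dP .
$$
The last integral is at least the optimal distortion. By (2), the left side therefore has expectation at most $Cm^{-1/2}$.

Fix an optimal matching, and let $D$ be the set on which it fails. For matched cells $V,V'$ with centroids $\mu,\mu'$,
$$
P(V\cap V')(\mu-\mu')=\int_{V\setminus V'}(x-\mu)\,dP-\int_{V'\setminus V}(x-\mu')\,dP .
$$
Take norms, sum over the matched pairs, and use the triangle inequality on $D$:
$$
\int|\mu_X-\mu_Y|\,dP\le2\int_D\big(|x-\mu_X|+|x-\mu_Y|\big)\,dP .
$$
By Cauchy–Schwarz,
$$
\mathbb E\int|q_X-q_Y|\,dP\le C\big(I_n(k)^{1/2}+m^{-1/4}\big).
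$$
The third moment of $|q_X-q_Y|$ is bounded by (R1). A second application of Cauchy–Schwarz, together with (1), gives
$$
J_n(k)^2\le C\big(I_n(k)^{1/2}+m^{-1/4}\big).
$$
Hence $\liminf I_n(k)\ge c$. ∎

**Proof of Lemma 4.6.** Let $\mathcal C'=\mathcal C\cup(\Lambda\setminus\Lambda_k)$ and $E=\int_S(\ell_{\mathcal C}-\ell_\Lambda)\,dx$. Every point of the plane is within $R_1$ of $\mathcal C'$.

*Step 1: the excess of each cell.* For $y\in\mathcal C'$, let $V_y$ be its Voronoi polygon, with area $v_y$ and $j_y$ sides. Define
$$
\epsilon_y=\int_{V_y}|x-y|^2dx-\gamma_6(2v_y-1)+\frac{\gamma_6^2}{20}(j_y-6).
$$
Applying the moment lemma and minimizing over the area gives
$$
\epsilon_y\ge\gamma_6^2\Big(\frac1{\gamma_6}-\frac1{\gamma_{j_y}}+\frac{j_y-6}{20}\Big).
$$
For $j=3,4,5,6$, the values of $1/\gamma_j$ are $5.196\ldots$, $6$, $6.178\ldots$ and $6.235\ldots$. For every $j$, we have $1/\gamma_j\le2\pi=6.283\ldots$. Hence $\epsilon_y\ge0$ always, and $\epsilon_y\ge c$ when $j_y\ne6$.

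The set $\mathcal C'$ is obtained from $\Lambda$ by moving $k$ points. View it on a torus $\mathbb R^2/M\Lambda$, where $M$ is a large integer. There $\sum_y(v_y-1)=0$, and Euler's formula gives $\sum_y(j_y-6)\le0$. Thus $\sum_y\epsilon_y\le\int(\ell_{\mathcal C'}-\ell_\Lambda)\,dx$. Since $\ell_{\mathcal C'}\le\ell_\Lambda$ outside $S$,
$$
\sum_y\epsilon_y+\int_S(\ell_{\mathcal C}-\ell_{\mathcal C'})\,dx\le E. \tag{10}
$$
The last integrand is nonnegative and bounded, so we also have
$$
\int_S(\ell_{\mathcal C}-\ell_{\mathcal C'})^2dx\le CE. \tag{11}
$$

*Step 2: cells with small excess.* Call $y$ *good* if $\epsilon_y\le\epsilon_0$, where $\epsilon_0$ is a small constant. A good cell is a hexagon, and
$$
\epsilon_y=\Big[\int_{V_y}|x-y|^2dx-\gamma_6v_y^2\Big]+\gamma_6(v_y-1)^2 .
$$
Both terms are nonnegative. By compactness and the equality case of the moment lemma, $V_y$ is close to a regular hexagon of area one centered at $y$.

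The vertices of $V_y$ and the feet of the perpendiculars from $y$ divide it into twelve right triangles. Let $\alpha_i$ be their areas and $\theta_i$ their angles at $y$. The $i$th triangle has second moment $\alpha_i^2/u(\theta_i)$ about $y$, where
$$
u(\theta)=\frac{3\sin2\theta}{2(2+\cos2\theta)},\qquad
u''(\theta)=\frac{12\sin2\theta\,(\cos2\theta-1)}{(2+\cos2\theta)^3}<0 .
$$
Put $u_i=u(\theta_i)$ and $\bar u=\sum_iu_i$. Since $\sum_i\theta_i=2\pi$ and $12u(\pi/6)=1/\gamma_6$, we have
$$
\bar u\le\frac1{\gamma_6}-c\sum_i\Big(\theta_i-\frac\pi6\Big)^2,\qquad
\sum_i\frac{\alpha_i^2}{u_i}=\frac{v_y^2}{\bar u}+\sum_i\frac{(\alpha_i-v_yu_i/\bar u)^2}{u_i}.
$$
It follows that $\theta_i=\pi/6+O(\sqrt{\epsilon_y})$ and $\alpha_i=1/12+O(\sqrt{\epsilon_y})$.

The neighbors of $y$ are its reflections in the sides of $V_y$. After a rigid motion, $y$ and its six neighbors are therefore within $C\sqrt{\epsilon_y}$ of a lattice point and its six neighbors. In particular, no other center is within distance one of a good center.

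*Step 3: a lattice chart.* For a square $Q$ of side $r\ge1$, let $E_Q$ be the sum of $\epsilon_y$ over the centers within $2R_1$ of $Q$. We claim that some rigid motion $\iota$ satisfies
$$
\int_Q(\ell_{\mathcal C'}-\ell_\Lambda\circ\iota)^2dx\le Cr^2E_Q. \tag{12}
$$
If $E_Q>\epsilon_0$, any $\iota$ will do, because the integrand is bounded.

Otherwise, all vertices of the Delaunay cells meeting $Q$ are good. By Step 2, these cells are nearly equilateral triangles, with six around each vertex in $Q$. Map one triangle affinely onto a lattice triangle, preserving orientation, and continue the map across edges. The continuation closes up around each vertex in $Q$. Since $Q$ is simply connected, it defines a continuous, piecewise affine map $F$ on $Q$.

On a triangle with vertex $y$, we have $\operatorname{dist}(\nabla F,SO(2))\le C\sqrt{\epsilon_y}$. For both $\mathcal C'$ and $\Lambda$, the center nearest to a point of such a triangle is one of its vertices. Hence $|\ell_{\mathcal C'}-\ell_\Lambda\circ F|\le C\sqrt{\epsilon_y}$ on the triangle. Geometric rigidity and the Poincaré inequality provide a rigid motion $\iota$ with
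$$
\int_Q|F-\iota|^2dx\le Cr^2E_Q. \tag{13}
$$
Since $\ell_\Lambda$ is Lipschitz, (12) follows.

Over a grid of squares, (10) gives $\sum_QE_Q\le CE$. Combining (11) and (12) proves part 1 with $E$ in place of $\mathcal E(\mathcal C)$.

*Step 4: the case $s<2$.* Call $z\in\Lambda_k$ *exceptional* if it lies within $0.3$ of a center that is not good. By (10), there are at most $E/\epsilon_0$ exceptional points. Every other $z\in\Lambda_k$ satisfies
$$
\int_{B(z,1/10)}\psi\,(\ell_{\mathcal C}-\ell_\Lambda)\,dx\ge c\min(\ell_{\mathcal C}(z),1).
$$
Indeed, if $\operatorname{dist}(z,\mathcal C)>0.3$, then $\ell_{\mathcal C}-\ell_\Lambda\ge0.03$ on the ball. Otherwise, one good center serves the entire ball. By radial symmetry, the integral then equals $\ell_{\mathcal C}(z)\int_{B(z,1/10)}\psi\,dx$.

Each exceptional point contributes at least $-C$. Therefore
$$
\mathcal E(\mathcal C)\ge(1-C\beta)E+c\beta\eta^2U_\eta(\mathcal C).
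$$
For large $k$, this gives $E\le2\mathcal E(\mathcal C)$ and proves both parts.

*Step 5: the case $s=2$.* Now $\mathcal E(\mathcal C)=E$, so only part 2 remains. If $E>\epsilon_0$, it follows from $U_\eta\le k$. Otherwise, every center is good.

Take a square $Q_1$ of side $\sqrt k$ at distance $\sqrt k$ from the convex hull of $S$. Take a square $Q$ of side $C\sqrt k$ containing both $Q_1$ and $S$. Near $Q_1$ we have $\mathcal C'=\Lambda$, so the chart $F$ on $Q$ can be chosen to equal the identity on $Q_1$.

By (13), the affine map $\iota-\mathrm{id}$ has squared $L^2$ norm at most $CkE$ on $Q_1$. The two squares have comparable sizes, so the same bound holds on $Q$. Equations (11) and (12) now give
$$
\int_S(\ell_{\mathcal C}-\ell_\Lambda)^2dx\le CkE .
$$
Each point $z$ counted by $U_\eta$ has $\ell_{\mathcal C}-\ell_\Lambda\ge\eta^2/2$ on $B(z,\eta/4)$. Hence $U_\eta\le C_\eta kE$. ∎

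**Proof of Theorem 4.4.** Put $\delta=(\log n)/m$. The hypothesis implies that $k^{s/2}\delta\log^2k\to0$. By (R1) and a union bound over a $1$-net of $S$, the codebook $\mathcal C_X$ is tame with probability tending to one.

Let $P_n$ be the empirical measure, and define
$$
\nu(h)=\kappa\int h\,d(P_n-P),\qquad\kappa=\int_S(1+\beta\psi)\,dx\in[k,2k].
$$
Comparing $\mathcal C_X$ with the codebook $\Lambda_k$ gives
$$
\mathcal E:=\mathcal E(\mathcal C_X)\le|\nu(\ell_X-\ell_\Lambda)|. \tag{14}
$$

Suppose that a uniformly bounded class of functions on $S$ has a $1/n$-net, in the supremum norm, of size at most $n^{CK}$, where $K\ge1$. Bernstein's inequality and a union bound show that, with probability at least $1-1/n$, every function $h$ in the class satisfies
$$
|\nu(h)|\le C\big(\|h\|_{L^2(S)}\sqrt{K\delta}+K\delta\big). \tag{15}
$$

Enclose $S$ in a square of side $2^M$, where $2^M$ is of order $\sqrt k$. For $0\le j\le M$, divide it into dyadic squares $Q$ of side $2^j$. When $\mathcal C_X$ is tame, let $h_j$ equal $\ell_\Lambda\circ\iota_Q$ on each $Q$, with $\iota_Q$ from Lemma 4.6. Then $\|\ell_X-h_j\|^2_{L^2(S)}\le C4^j\mathcal E$, and
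$$
\ell_X-\ell_\Lambda=(\ell_X-h_0)+\sum_{j<M}(h_j-h_{j+1})+(h_M-\ell_\Lambda).
$$

Each summand belongs to a fixed, uniformly bounded class described by $K$ real parameters. After reducing translations modulo $\Lambda$, the parameter ranges and Lipschitz constants are polynomial in $k$. Hence (15) applies, with the following bounds.

| Summand | $K$ | Squared $L^2(S)$ norm |
|---|---|---|
| $\ell_X-h_0$ | $Ck$ | $C\mathcal E$ |
| $h_j-h_{j+1}$ | $Ck/4^j$ | $C4^j\mathcal E$ |
| $h_M-\ell_\Lambda$ | $C$ | $Ck$ |

There are $O(\log k)$ classes. With probability tending to one, (14) and (15) therefore give
$$
\mathcal E\le C\big(\sqrt{k\delta\mathcal E}\,\log k+k\delta+\sqrt{k\delta}\big),
$$
and so $\mathcal E\le C(k\delta\log^2k+\sqrt{k\delta})$. Since $s-1\le s/2$, part 2 of Lemma 4.6 yields, for each fixed $\eta$,
$$
\frac{U_\eta(\mathcal C_X)}k\le C_\eta\Big(k^{s/2}\delta\log^2k+\sqrt{k^{s/2}\delta}\Big)\to0 .
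$$

Match each $z\in\Lambda_k$ not counted by $U_\eta$ to a center $y_z$ within distance $\eta$. These centers are distinct, and $U_\eta$ centers remain unmatched. Let $x$ lie in the hexagon of a matched point $z$. Suppose that $x$ is farther than $3\eta$ from the boundary of that hexagon, and farther than one from every unmatched center. Then $q_X(x)=y_z$. The points of $S$ that fail these conditions have mass at most $C(\eta+U_\eta/k)$.

Apply this to both $X$ and $Y$, and match the two codebooks through $\Lambda_k$. Outside a set of expected mass $C\eta+o(1)$, their labels agree and $|q_X-q_Y|\le2\eta$. Hence $\limsup I_n(k)\le C\eta$. By (1), (R1) and Cauchy–Schwarz, we also have $\limsup J_n(k)\le C\sqrt\eta$. Letting $\eta\to0$ completes the proof. Corollary 4.5 follows from this theorem and Theorem 4.1. ∎
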